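# Unbiased Policy Gradient with Span-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random horizons make policy gradient (PG) estimators unbiased, but the resulting guarantees deteriorate quickly with the effective horizon $h=1/(1-\gamma)$. For expected Lipschitz and smooth policies, Yuan, Tretynko, Rossi and Hannagan proved a second-moment bound $\mathcal O(h^3)$ and a sample complexity $\mathcal O(h^6\epsilon^{-4})$. Under the same assumptions, we determine both quantities in terms of the span $B$ of the value functions, which is always $\mathcal O(h)$ and can be $\mathcal O(1)$. An unbiased estimator built from two trajectories has second moment $\mathcal O(Bh^2)$, and its product of variance and cost is optimal. Moreover, a variance-reduced method finds an $\bar\epsilon$-stationary point of the normalized return from

$$\widetilde{\mathcal O}\big(\min\{Bh^{3/2}\bar\epsilon^{-3},\;B^4\bar\epsilon^{-6}\}\big)$$

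transitions. This stays bounded as $\gamma\to1$ with $B$ fixed, without any mixing assumption. We prove a lower bound that matches it up to a subpolynomial factor, for every algorithm that interacts with the environment and already for linear Gaussian policies.

## 1 Introduction

Yuan et al. [20] remove the truncation bias of GPOMDP [2] by stopping each trajectory at a geometric time, following Zhang et al. [21]. Their main theorem [20, Theorem 6] bounds the second moment of the resulting estimator, UGPOMDP, by $\mathcal O(h^3)$. They deduce that $\mathcal O(\Delta h^6\epsilon^{-4})$ transitions suffice to reach an $\epsilon$-stationary point, where $\Delta$ is the initial suboptimality. Variance reduction lowers the exponent of $1/\epsilon$ to three under stronger conditions on the policy [14, 16, 18], again with a polynomial dependence on $h$.

These analyses treat all Markov decision processes (MDPs) with the same discount factor alike. In many problems, however, the values of any two states differ by much less than $h$. This difference, the *span*, governs the complexity of tabular problems [22]. We ask how much of the horizon it can replace for general policy classes.

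### 1.1 Outline and Contributions

In § 2 we fix the setting. In § 3 we define unbiased estimators of the gradient and of Hessian-vector products. Our results are in § 4.

- In § 4.1 we improve the bound $\mathcal O(h^3)$ of [20] to $\mathcal O(Bh^2)$, at twice the sampling cost (Theorem 2). This is optimal among unbiased estimators (Proposition 3).
- In § 4.2 we bound the change in the gradient caused by shortening the horizon (Theorem 4), and derive the sample complexity (Theorem 5).
- In § 4.3 we prove the matching lower bound (Theorem 7). In particular, the optimal exponent of $1/\bar\epsilon$ for a guarantee uniform in $\gamma$ is six.

The table shows the leading terms, with $\bar\epsilon=\epsilon/h$ and $\bar\Delta=\Delta/h$. Policy and reward constants and subpolynomial factors are omitted.

| Result | Policy condition | Transitions |
|---|---|---|
| UGPOMDP [20] | E-LS | $\bar\Delta h^3\bar\epsilon^{-4}$ |
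| Variance reduction [14, 16, 18] | stronger than E-LS | $\mathrm{poly}(h)\,\bar\epsilon^{-3}$ |
| Theorem 5 (upper bound) | E-LS | $\bar\Delta B\min\{h,B^2\bar\epsilon^{-2}\}^{3/2}\bar\epsilon^{-3}$ |
| Theorem 7 (lower bound) | linear Gaussian | the same |

Limitations are listed in Appendix A, and earlier work is discussed in Appendix B.

## 2 Preliminaries

### 2.1 Markov decision process (MDP)

Let $\{\mathcal S,\mathcal A,\mathcal P,r,\gamma,\rho\}$ be an MDP with $|r|\le R$. A learner may choose any action, observes rewards and states, and may restart from $\rho$ at any time. Its cost is the expected number of transitions.

For a real number $n\in[1,h]$, let $V_n^\theta$, $Q_n^\theta$ and $J_n(\theta)=\mathbb E_{s\sim\rho}V_n^\theta(s)$ be the value function, Q-function and return of the policy $\pi^\theta$ under the discount factor $1-1/n$. Put $f_n=J_n/n$. The objective is $J=J_h$, and $f=f_h$ is its normalized version.

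Write $\mathrm{sp}(V)=\sup V-\inf V$. Throughout, $B$ is any number with

$$R+\sup_\theta \mathrm{sp}(V_h^\theta)\le B\le 3Rh. \tag{1}$$

This is not an additional assumption, because $B=3Rh$ always qualifies. Often $B$ is much smaller. For example, if every policy reaches a fixed state from everywhere in expected time at most $\tau$, then $\mathrm{sp}(V_h^\theta)\le4R\tau$ for all $\gamma$.

### 2.2 Policy gradient

As in [19, 20], policies have positive densities that are twice continuously differentiable in $\theta\in\mathbb R^d$, and derivatives may be exchanged with integrals and discounted sums.

**Assumption (E-LS; [20, Assumption 5]).** For all $s$ and $\theta$,

$$\mathbb E_{a\sim\pi^\theta(\cdot|s)}\|\nabla\log\pi^\theta(a|s)\|^2\le G^2,\qquad \mathbb E_{a\sim\pi^\theta(\cdot|s)}\|\nabla^2\log\pi^\theta(a|s)\|\le F .$$

We assume E-LS throughout and put $\Lambda^2=G^2+F$, so that $\int\|\nabla^2\pi^\theta(a|s)\|\,da\le\Lambda^2$.

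Given $\theta^{(0)}$ and $\Delta>0$ with $\sup J-J(\theta^{(0)})\le\Delta$, the goal is an output $\hat\theta$ with $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon^2$. Equivalently, $\mathbb E\|\nabla f(\hat\theta)\|^2\le\bar\epsilon^2$.

Along a trajectory we write $r_t=r(s_t,a_t)$, $g_t=\nabla\log\pi^\theta(a_t|s_t)$ and $S_t=\sum_{j\le t}g_j$. UGPOMDP is $\sum_{t<H}r_tS_t$, where $\Pr(H>t)=\gamma^t$.

## 3 Unbiased Estimators from Paired Trajectories

### 3.1 Gradient estimator

Draw $H\ge1$ with $\Pr(H>t)=(1-1/n)^t$. Run two independent trajectories of $\pi^\theta$ from $\rho$, both for $H$ steps, and mark the second by primes. Define

$$\widehat G_n(\theta)=\sum_{t<H}(r_t-r_t')\,S_t. \tag{2}$$

This estimator uses neither a critic nor the value of $B$.

### 3.2 Hessian-vector estimator

The usual Hessian estimator can have infinite variance under E-LS. Only the terms that differentiate the same action twice are responsible, so we estimate them separately.

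Fix $u\in\mathbb R^d$ and let $C_t=\sum_{i,j\le t,\ i\ne j}g_i\langle g_j,u\rangle$. From a pair of trajectories as above, form

$$\widehat{\mathcal H}^{(1)}=\sum_{t<H}(r_t-r'_t)C_t.$$

Then, with fresh randomness:

1. Run $\pi^\theta$ from $\rho$ and stop at $s=s_{H_1-1}$, where $H_1$ is distributed as $H$.
2. Put $w(a)=\nabla^2\pi^\theta(a|s)u$ and $Z=\int\|w(a)\|da$. Draw $a$ with density $\|w(a)\|/Z$.
3. Play $a$ and then follow $\pi^\theta$, for $H$ steps in total. Run a second trajectory from $\rho$ for the same $H$ steps. Let $\widehat A$ be the first reward sum minus the second.

Set $\widehat{\mathcal H}^{(2)}=nZ\widehat A\,w(a)/\|w(a)\|$, or zero if $Z=0$. Finally let $\widehat{\mathcal H}_n(\theta,u)=\widehat{\mathcal H}^{(1)}+\widehat{\mathcal H}^{(2)}$.

**Lemma 1.** *We have $\mathbb E\widehat G_n(\theta)=\nabla J_n(\theta)$ and $\mathbb E\widehat{\mathcal H}_n(\theta,u)=\nabla^2J_n(\theta)u$. The costs are at most $2n$ and $5n$, respectively.*

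The proof is in Appendix C.

## 4 Sample Complexity Analysis

### 4.1 Variance in terms of the span

**Theorem 2.** *If $n\in[1,h]$ and $B\le3Rn$, in particular if $n=h$, then*

$$\mathbb E\|\widehat G_n(\theta)\|^2\le1200\,G^2RBn^2,\qquad \mathbb E\|\widehat{\mathcal H}_n(\theta,u)\|^2\le74^2\Lambda^4RBn^3\|u\|^2 .$$

*Hence the average $\widehat G$ of $m$ independent copies of $\widehat G_h(\theta)$ satisfies*

$$\mathbb E\|\widehat G\|^2\le(1-1/m)\|\nabla J(\theta)\|^2+\nu/m,\qquad \nu=\frac{1200\,G^2RB}{(1-\gamma)^2}.$$

The corresponding value in [20, Theorem 6] is $\nu=3G^2R^2/(1-\gamma)^3$. UGPOMDP itself does not benefit from a small span. With constant reward $R$ and the policy $\mathcal N(\theta,G^{-2})$, the span is zero, yet its variance is $(1+\gamma)G^2R^2h^3$.

**Proposition 3.** *Let $\gamma\ge1/2$ and $3R\le B\le3Rh$. Suppose that an estimator of $\nabla J(0)$ for the policy $\mathcal N(\theta,G^{-2})$ is unbiased, has variance at most $\nu$, and has cost at most $c$ on every MDP satisfying (1). Then $\nu c=\Omega(G^2RBh^3)$.*

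Thus (2) attains the optimal product of variance and cost up to an absolute constant. Both results are proved in Appendix D.

### 4.2 Sample complexity upper bound

Let $\ell(n)=\log(e+2Rn/B)$.

**Theorem 4.** *For all $n\in[1,h]$ and all $\theta$,*

$$\|\nabla f_n(\theta)-\nabla f(\theta)\|\le220\,\Lambda B\,\ell(n)/\sqrt n .$$

We may therefore work with a horizon chosen from the target accuracy.

> **Algorithm 1: Paired variance-reduced PG**
>
> **Input:** $\theta^{(0)}$, horizon $n$, epoch length $p$, stepsize $\eta$, number of iterations $K$.
>
> For $k=0,\dots,K-1$:
> 1. If $p$ divides $k$, let $\widehat G^{(k)}$ be the average of $p^2$ independent copies of $\widehat G_n(\theta^{(k)})/n$.
> 2. Otherwise put $u=\theta^{(k)}-\theta^{(k-1)}$. Let $\widehat G^{(k)}$ be $\widehat G^{(k-1)}$ plus the average of $p$ independent copies of $\widehat{\mathcal H}_n(\theta^{(k-1)}+\upsilon u,u)/n$, with $\upsilon$ uniform on $[0,1]$.
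> 3. Set $\theta^{(k+1)}=\theta^{(k)}+\eta\widehat G^{(k)}$.
>
> **Output:** $\hat\theta$ drawn uniformly from $\theta^{(0)},\dots,\theta^{(K-1)}$.

We measure the accuracy by $X=G^2RB/\bar\epsilon^2$.

**Theorem 5.** *Let $X\ge1$. With the parameters given in Appendix E.2, Algorithm 1 achieves $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon^2$ at cost*

$$\mathcal O\Big(\frac{G\Lambda RB\,n}{\bar\epsilon^2}\Big(1+\frac{\Lambda\bar\Delta\sqrt n}{\bar\epsilon}\Big)\Big),\quad\text{where}\quad n=\mathcal O\Big(\min\Big\{h,\ \frac{\Lambda^2B^2}{\bar\epsilon^2}\log^2\Big(e+\frac{\Lambda^2RB}{\bar\epsilon^2}\Big)\Big\}\Big). \tag{3}$$

Substituting the two bounds on $n$ gives the following.

**Corollary 6.** *With $G,F,R$ treated as constants, the cost is bounded by both*

$$\mathcal O\Big(\frac{\Delta B}{(1-\gamma)^{7/2}\epsilon^3}+\frac{B}{(1-\gamma)^3\epsilon^2}\Big)\qquad\text{and}\qquad\widetilde{\mathcal O}\Big(\frac{\bar\Delta B^4}{\bar\epsilon^6}+\frac{B^3}{\bar\epsilon^4}\Big).$$

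Even for the largest span, $B=3Rh$, the leading term is $\Delta h^{9/2}\epsilon^{-3}$, compared with $\Delta h^6\epsilon^{-4}$ in [20]. The second bound does not involve $\gamma$.

### 4.3 Sample complexity lower bound

A policy class is *linear Gaussian* if $\pi^\theta(\cdot|s)=\mathcal N(A(s)\theta,\varsigma^2I)$. Put

$$n_*=\min\{h,\;G^2B^2/\bar\epsilon^2\},\qquad T=G\bar\Delta\sqrt{n_*}/\bar\epsilon .$$

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $\gamma\ge1/2$, $3R\le B\le3Rh$, $\bar\Delta\le R$, $X\ge C$ and $T\ge e^{C\sqrt{\log X}}$. Then there are a linear Gaussian class satisfying E-LS with $F=G^2$, and a family of MDPs satisfying (1) and $\sup J-\inf J\le\Delta$, such that every learner achieving $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon^2$ on all of them has cost at least*

$$e^{-C\sqrt{\log X}}\;\frac{G^3RB\,\bar\Delta\,n_*^{3/2}}{\bar\epsilon^3} \tag{4}$$

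*on one of them. The learner may know the policy class and use unlimited computation.*

Since $T\ge(\bar\Delta/R)\sqrt{X/3}$, the conditions on $X$ and $T$ hold for all sufficiently small $\bar\epsilon$, uniformly in $\gamma$. For $F=G^2$, the bounds (3) and (4) differ by a factor $X^{o(1)}$. The proof is in Appendix F.

## 5 Conclusions

The span replaces exactly one factor of the horizon in the product of variance and cost of unbiased PG estimators. In the sample complexity, a factor $h^{3/2}$ remains until $h$ reaches $G^2B^2/\bar\epsilon^2$, and beyond that point the horizon no longer matters. Open questions include removing the subpolynomial gap and determining the dependence on $F$ when $F\gg G^2$.

## Bibliography

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[2] J. Baxter, P. Bartlett. Infinite-horizon policy-gradient estimation. *JAIR*, 2001.

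[3] S. Bhatt, A. Koppel, V. Krishnamurthy. Policy gradient using weak derivatives for reinforcement learning. *CDC*, 2019.

[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[5] L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

[6] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[7] S. Ganesh, V. Aggarwal. Regret analysis of average-reward unichain MDPs via an actor-critic approach. arXiv:2505.19986, 2025.

[8] S. Ganesh, W. U. Mondal, V. Aggarwal. Order-optimal regret with novel policy gradient approaches in infinite-horizon average reward MDPs. *AISTATS*, 2025.

[9] A. Garsia. *Martingale Inequalities*. Benjamin, 1973.

[10] W. Kool, H. van Hoof, M. Welling. Buy 4 REINFORCE samples, get a baseline for free! *ICLR Workshop*, 2019.

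[11] J. Lee, E. K. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.

[12] A. Montenegro et al. Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178, 2025.

[13] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[14] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. *Machine Learning*, 2024; arXiv:2610.03165, 2026.

[15] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[16] Z. Shen, A. Ribeiro, H. Hassani, H. Qian, C. Mi. Hessian aided policy gradient. *ICML*, 2019.

[17] L. Weaver, N. Tao. The optimal reward baseline for gradient-based reinforcement learning. *UAI*, 2001.

[18] P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. *ICLR*, 2020.

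[19] R. Yuan, R. M. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

[20] R. Yuan, A. Tretynko, S. Rossi, T. Hannagan. Unbiased policy gradient with random horizon. *EWRL*, 2024.

[21] K. Zhang, A. Koppel, H. Zhu, T. Başar. Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM J. Control Optim.*, 2020.

[22] M. Zurek, Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*, 2024.

## A Limitations

- Tuning Algorithm 1 requires $G,F,R,B$ and $\Delta$. The numerical constants are large, and we report no experiments.
- Each Hessian-vector estimate plays one off-policy action and requires the integral $Z$, which depends only on the known policy class.
- Theorem 7 uses a continuous state space and a dimension that grows with $X$. It does not exclude faster rates in fixed dimension or in finite MDPs.

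## B Related Work

**Comparison with Yuan et al. [19, 20].** Their variance proofs bound every reward by $R$ and so discard cancellation along the trajectory. Baselines that create such cancellation are well known [10, 17], and (2) is one of them. Our contribution is its sharp analysis. Bounding the variance of returns through the span is familiar from tabular theory [22]. To control the product with the score under second moments alone, we use the classical Carleson embedding and Fefferman duality arguments for martingales [9].

**Comparison with variance-reduced PG.** The recursion in Algorithm 1 is that of [6, 13], with the Hessian correction of [16]. Sampling an action from a derivative of the policy is the idea of weak derivatives [3]. Faster rates are known under further structure, such as gradient domination [5] or uniformly bounded divergences between trajectory laws [12]. E-LS implies neither.

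**Comparison with average-reward PG.** Using a smaller discount factor goes back to [2], where the bias is controlled by mixing. Later analyses assume ergodicity [8], assume smoothness of the objective in unichain MDPs [7], or use tabular policies [11]. Theorem 4 needs only E-LS and (1).

**Comparison with known lower bounds.** The bounds of [1, 14] concern oracles. The 2026 version of [14] notes that they do not apply directly to MDP interaction. Our construction borrows from [4] a chain whose terms push each coordinate in the same direction, and from [1] the use of noise to slow each link. We arrange the chain over several time scales so that an MDP of bounded span can realize it.

## C Proofs of Section 3

*Proof of Lemma 1.* Put $\beta=1-1/n$ and $q_t=\nabla^2\pi^\theta(a_t|s_t)u/\pi^\theta(a_t|s_t)$. Differentiating the trajectory density gives

$$\nabla J_n=\sum_t\beta^t\mathbb E[r_tS_t],\qquad \nabla^2J_nu=\sum_t\beta^t\mathbb E[r_tC_t]+\sum_t\beta^t\mathbb E\Big[r_t\sum_{i\le t}q_i\Big].$$

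Both $S_t$ and $C_t$ have mean zero and are independent of $H$ and of the second trajectory. So the terms with $r_t'$ vanish in expectation, and $\widehat G_n$ and $\widehat{\mathcal H}^{(1)}$ are unbiased for the first two series.

The last series equals

$$\sum_i\beta^i\mathbb E[q_iQ_n^\theta(s_i,a_i)]=n\,\mathbb E_s\int w(a)Q_n^\theta(s,a)\,da,$$

with $s=s_{H_1-1}$. This is $\mathbb E\widehat{\mathcal H}^{(2)}$, because $\mathbb E[\widehat A|s,a]=Q_n^\theta(s,a)-J_n(\theta)$ and $\int w=0$. The costs follow from $\mathbb EH=n$. ∎

## D Proofs of Section 4.1

### D.1 Proof of Theorem 2

**Part I: decomposition of the rewards.** Let $I_t=\mathbf 1\{t<H\}$. Let $\mathcal F_t$ be generated by $I_0,\dots,I_t$ and by both trajectories up to the states $s_t,s_t'$. Define

$$d_t=I_t(r_t-r_t'),\qquad v_t=I_t\big(V_n^\theta(s_t)-V_n^\theta(s_t')\big),\qquad \xi_t=d_t+v_{t+1}-v_t .$$

The Bellman equation gives $\mathbb E[\xi_t|\mathcal F_t]=0$. By Lemma 8, $|v_t|\le2(B-R)$. Also $|d_t|\le2R$, so $|\xi_t|\le4B$, and

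$$\mathbb E[\xi_t^2|\mathcal F_t]=\mathbb E[(d_t+v_{t+1})^2|\mathcal F_t]-v_t^2\le\mathbb E[v_{t+1}^2|\mathcal F_t]-v_t^2+8RB\,I_t .$$

Telescoping and using $B\le3Rn$, we obtain

$$\mathbb E\Big[\sum_{j\ge t}\xi_j^2\Big|\mathcal F_t\Big]\le8RBn,\qquad \mathbb E\Big[\sum_{j\ge t}\xi_j^2\Big|\mathcal F_{t+1}\Big]\le16B^2+8RBn\le\sigma^2:=56RBn. \tag{5}$$

Let $Y_t$ be $\mathcal F_{t+1}$-measurable, and put $Y_t^*=\max_{j\le t}\|Y_j\|^2$ and $Y^*_{-1}=0$. By (5),

$$\mathbb E\sum_t\xi_t^2\|Y_t\|^2\le\mathbb E\sum_j(Y_j^*-Y_{j-1}^*)\sum_{t\ge j}\xi_t^2\le\sigma^2\,\mathbb E\sup_t\|Y_t\|^2. \tag{6}$$

**Part II: a martingale inequality.** Let $z_t$ be $\mathcal F_{t+1}$-measurable vectors with $\mathbb E[z_t|\mathcal F_t]=0$ and $\kappa^2=\sum_t\mathbb E\|z_t\|^2<\infty$. Put $M_t=\sum_{j\le t}z_j$. We claim that

$$\mathbb E\Big\|\sum_td_tM_t\Big\|^2\le1200\,RBn\,\kappa^2. \tag{7}$$

Summation by parts gives

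$$\sum_td_tM_t=\sum_t\xi_tM_{t-1}+\sum_t\xi_tz_t+\sum_tv_tz_t .$$

The first sum has orthogonal terms. By (6) and Doob's inequality, its $L^2$ norm is at most $2\sigma\kappa$. The third sum also has orthogonal terms, and its norm is at most $2B\kappa\le\sigma\kappa/2$.

For the second sum, fix $t_0$, and let $W=\sum_{t\le t_0}|\xi_t|\|z_t\|\in L^2$ and $Y_t=\mathbb E[W|\mathcal F_{t+1}]$. Cauchy–Schwarz, (6) and Doob's inequality give

$$\mathbb EW^2=\mathbb E\sum_{t\le t_0}Y_t|\xi_t|\|z_t\|\le2\sigma\kappa\,(\mathbb EW^2)^{1/2}.$$

Letting $t_0\to\infty$ bounds the norm of the second sum by $2\sigma\kappa$. Since $4.5^2\cdot56<1200$, (7) follows.

**Part III: the estimators.** Taking $z_t=I_tg_t$ gives $\kappa^2\le G^2n$, which proves the bound for $\widehat G_n$. The bound for averages follows from independence and unbiasedness.

For $\widehat{\mathcal H}^{(1)}$, take

$$z_t=I_t(C_t-C_{t-1})=I_t\big(g_t\langle S_{t-1},u\rangle+S_{t-1}\langle g_t,u\rangle\big).$$

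Since $\mathbb E\|S_{t-1}\|^2\le tG^2$, we have $\kappa^2\le4G^4\|u\|^2\sum_tt(1-1/n)^t\le4G^4n^2\|u\|^2$.

For $\widehat{\mathcal H}^{(2)}$, Part I applies to the rollouts from time one onwards, and $\widehat A=d_0+v_1+\sum_{t\ge1}\xi_t$. Hence $\mathbb E[\widehat A^2|s,a]\le4B^2+8RBn\le20RBn$. Moreover $Z\le\Lambda^2\|u\|$. Adding the two $L^2$ norms finishes the proof, as $\sqrt{4800}+\sqrt{20}<74$. ∎

### D.2 Proof of Proposition 3

Let $b=\lfloor B/(3R)\rfloor$, and let $k$ be the largest multiple of $b$ with $k\le h$. Consider the two masked payment processes of Appendix G with half-period $k$ and payoffs

$$\psi=\pm\varrho\sin\Big(Gk^{-1/2}\sum_{t<k}a_t\Big).$$

For $\varrho\le Rb/(4k)$, Lemma 9 shows that both satisfy (1). It also gives $J'(0)=\pm g$ with

$$g=h\kappa(k)e^{-1/2}\varrho G\sqrt k\ge h\varrho G\sqrt k/9,$$

because $\gamma^k\ge\gamma^h\ge1/4$.

Average $m=1+\lfloor8\nu/g^2\rfloor$ copies of the estimator and report the sign, stopping early if more than $8mc$ transitions are needed. By the inequalities of Chebyshev and Markov, this test errs with probability at most $1/4$ on each MDP. By Pinsker's inequality, the Kullback–Leibler (KL) divergence between the two laws of the observations is at least $1/2$.

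The MDPs differ only in the sign draws, of which at most $8mc/b$ occur. Each has mean $\pm\mu$ with $|\mu|\le2\varrho/R\le1/2$, and contributes at most $4\mu^2/(1-\mu^2)\le22\varrho^2/R^2$ to the divergence. Thus $mc\varrho^2\ge bR^2/352$. Letting $\varrho\to0$ gives $\nu c=\Omega(bR^2G^2kh^2)$. Finally, $b\ge B/(6R)$ and $k\ge h/2$. ∎

## E Proofs of Section 4.2

### E.1 Proof of Theorem 4

Fix $\theta$, a unit vector $u$, and $n\le n'\le\min\{2n,h\}$. Put $\delta=1/(\Lambda\sqrt{2n})$ and $\ell=\ell(n)\ge1$.

**Part I: a holomorphic approximation.** For complex $z$ with $|z|\le\delta$, define

$$\pi_z=\pi^\theta\big(1+z\langle u,\nabla\log\pi^\theta\rangle\big).$$

The score has mean zero, so $\int\pi_z\,da=1$ and $\int|\pi_z|\,da\le(1+|z|^2G^2)^{1/2}\le1+1/(4n)$. Let $P_z$ and $r_z$ be the transition operator and the reward obtained by integrating against $\pi_z$.

For $m\in\{n,n'\}$ and $\beta=1-1/m$, we have $\|\beta P_z\|_\infty\le1-1/(2m)$. Hence the Neumann series for $W_z=(I-\beta P_z)^{-1}r_z$ converges uniformly. The function $\Gamma_m(z)=m^{-1}\int W_z\,d\rho$ is holomorphic in the disc, continuous on its closure, and bounded by $5R/2$.

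For real $z$, the Bellman equation gives

$$(I-\beta P_z)(V_m^{\theta+zu}-W_z)=\int(\pi^{\theta+zu}-\pi_z)\,Q_m^{\theta+zu}\,da .$$

The difference of densities has integral zero, and $L^1$ norm at most $\Lambda^2z^2/2$ by Taylor's formula. By Lemma 8, $Q_m^{\theta+zu}$ is within $B$ of a constant. Therefore

$$|f_m(\theta+zu)-\Gamma_m(z)|\le\Lambda^2Bz^2\le B/(2n). \tag{8}$$

In particular, $\Gamma_m'(0)=\langle\nabla f_m(\theta),u\rangle$.

**Part II: one doubling.** Let $\Gamma=\Gamma_{n'}-\Gamma_n$. By (8) and Lemma 8, $|\Gamma|\le3B/n$ on $[-\delta,\delta]$. On the whole disc, $|\Gamma|\le5R\le(3B/n)e^\ell$.

On the upper half-disc, $\omega(z)=\frac2\pi\arg\frac{\delta+z}{\delta-z}$ is harmonic, with boundary values $0$ on the diameter and $1$ on the arc. The maximum principle for $\log|\Gamma|-\ell\omega$ gives $|\Gamma|\le(3B/n)e^{\ell\omega}$. This is the two-constants theorem [15]. For $|z|\le\delta/(2\ell)$,

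$$\omega(z)=\frac2\pi\arctan\frac{2\delta\,\mathrm{Im}\,z}{\delta^2-|z|^2}\le\frac1\ell .$$

The same argument applies to the lower half-disc. So $|\Gamma|\le3eB/n$ on $|z|\le\delta/(2\ell)$, and Cauchy's estimate yields

$$\|\nabla f_{n'}(\theta)-\nabla f_n(\theta)\|\le24\,\Lambda B\,\ell(n)/\sqrt n .$$

**Part III: summation.** Apply this along $n,2n,4n,\dots$, ending at $h$. We have $\ell(2^jn)\le(1+j\log2)\ell(n)$ and $24\sum_{j\ge0}2^{-j/2}(1+j\log2)<220$. ∎

### E.2 Proof of Theorem 5

Let $n$ be the smallest number in $[\min\{h,B/R\},h]$ such that $n=h$ or $440\Lambda B\ell(n)\le\bar\epsilon\sqrt n$. With $x=Rn/B$ and $y=\Lambda^2RB/\bar\epsilon^2\ge1$, the last inequality reads $440\sqrt y\log(e+2x)\le\sqrt x$. It holds when $x$ is a large constant times $y\log^2(e+y)$, which gives the bound on $n$ in (3). Also $B\le3Rn$, and $\|\nabla f_n-\nabla f\|\le\bar\epsilon/2$ by Theorem 4.

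Let $\Delta_n=\bar\Delta$ if $n=h$, and $\Delta_n=\bar\Delta+2B/n$ otherwise. By Lemma 8, this bounds the initial gap of $f_n$. Put

$$\bar\nu=1200G^2RB,\quad L=74\Lambda^2\sqrt{RBn},\quad \eta=\frac1{2L},\quad p=\Big\lceil\frac{\sqrt{8\bar\nu}}{\bar\epsilon}\Big\rceil,\quad K=\Big\lceil\frac{32L\Delta_n}{\bar\epsilon^2}\Big\rceil .$$

By Lemma 1, Theorem 2 and Jensen's inequality, $f_n$ is $L$-smooth.

Let $e_k=\widehat G^{(k)}-\nabla f_n(\theta^{(k)})$. At the start of an epoch, $\mathbb E\|e_k\|^2\le\bar\nu/p^2$. Within an epoch, each correction is conditionally unbiased for the change of the gradient, so

$$\mathbb E\|e_k\|^2\le\mathbb E\|e_{k-1}\|^2+\mathbb E\|\widehat G^{(k-1)}\|^2/(4p).$$

Consequently $\sum_{k<K}\mathbb E\|e_k\|^2\le K\bar\nu/p^2+\frac14\sum_{k<K}\mathbb E\|\widehat G^{(k)}\|^2$. Smoothness gives

$$f_n(\theta^{(k+1)})\ge f_n(\theta^{(k)})+\frac\eta2\|\nabla f_n(\theta^{(k)})\|^2+\frac\eta4\|\widehat G^{(k)}\|^2-\frac\eta2\|e_k\|^2 .$$

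Summing, we get $\mathbb E\|\nabla f_n(\hat\theta)\|^2\le4L\Delta_n/K+\bar\nu/p^2\le\bar\epsilon^2/4$. Hence $\mathbb E\|\nabla f(\hat\theta)\|^2\le\bar\epsilon^2$.

The cost is at most

$$5n(2Kp+p^2)=\mathcal O\big(G^2RBn\,\bar\epsilon^{-2}+G\Lambda^2RB\,\Delta_nn^{3/2}\bar\epsilon^{-3}\big).$$

If $n<h$, then $\Lambda(2B/n)\sqrt n/\bar\epsilon\le1$, so the extra term in $\Delta_n$ is absorbed in (3). ∎

## F Proof of Theorem 7

The MDP hides a sequence of random phase vectors. Each can be learned only after its predecessor, most of them only through heavy noise, and a stationary point reveals the last one.

Throughout, $X$ is large. We write $a\approx a'$ if $|\log(a/a')|=\mathcal O(\sqrt{\log X})$, with an absolute constant that does not depend on $C$.

**Part I: parameters.** Put $b=\lfloor B/(3R)\rfloor$ and

$$D_0=\lceil\sqrt{\log X}\rceil,\quad m=\lceil e^{\sqrt{\log X}}\rceil,\quad\lambda=22m,\quad q=\lceil8000\log X\rceil,\quad\varsigma^2=(D_0+1)mq/G^2,$$

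$$E_1=2000q^2D_0\lambda\varsigma G,\qquad E_2=16\cdot4^{D_0}D_0(D_0+1).$$

Then $\lambda\approx E_1\approx E_2\approx1$. Let $k$ be the largest multiple of $b$ with

$$k\le h\qquad\text{and}\qquad\sqrt k\le RbG/(E_1E_2\lambda\bar\epsilon).$$

We have $k\ge b$, because $b\le h$ and $R^2bG^2/\bar\epsilon^2\ge X/6$. Moreover $k\le n_*$ and $k\approx n_*$.

Put $\alpha=E_1\bar\epsilon/(G\sqrt k)$, and let $D$ be the largest integer with $E_2\alpha\lambda^D\le\bar\Delta$. Then $\lambda^D\approx T$, so $D\ge1$ if $C$ is large. Also $\lambda^D\le T\le X$, so $D\le D_0$. We record

$$m^D\approx T,\qquad E_2\alpha\lambda k\le Rb,\qquad E_2\alpha\lambda^D\le\bar\Delta\le R. \tag{9}$$

**Part II: the objective.** For $y\in\mathbb R^q$, put $c_l=\cos y_l$ and

$$u^\pm=\frac1{4q}\sum_l(1\pm c_l)^2,\qquad e^\pm=\max\{u^\pm-\tfrac25,0\},$$

$$\varphi=e^+-e^-,\qquad w=\min\{1,10(e^++e^-)\},\qquad\chi=\frac1q\sum_lc_l .$$

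Call $y$ a *hit* if $e^++e^->0$. If $y$ is not a hit, then $\varphi=w=0$. We use three facts.

- **(a)** A uniformly random $y$ modulo $2\pi$ is a hit with probability at most $2e^{-q/800}\le2X^{-10}$. This is Hoeffding's inequality, since $\mathbb Eu^\pm=3/8$.
- **(b)** If $|\sin y_l|\le2/5$ for all $l$, then $u^++u^-\ge0.92$, so $w=1$.
- **(c)** For almost every $y$,
$$\frac{\partial\varphi}{\partial c_l}=\frac{(1+c_l)\mathbf 1\{e^+>0\}+(1-c_l)\mathbf 1\{e^->0\}}{2q}\in\Big[0,\frac1q\Big],\qquad\Big|\frac{\partial w}{\partial c_l}\Big|\le10\frac{\partial\varphi}{\partial c_l}.$$
At a hit with $|\sin y_l|\ge1/5$, this gives $\partial\varphi/\partial c_l\ge1/(100q)$.

Take a complete ordered $m$-ary tree whose leaves have height $0$ and whose root has height $D$. Each non-root node $v$ has a variable $y_v\in\mathbb R^q$, which gives values $\varphi_v,w_v,\chi_v$. Set $\chi=0$ at the root. For a node $v$ of height $i$ with children $v1,\dots,vm$, define

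$$p_{vj}=(1-w_{vj})\prod_{j'<j}w_{vj'},\qquad p_v^*=\prod_jw_{vj},$$

$$\psi_v=\lambda^{i-1}\Big(21\sum_j\varphi_{vj}+p_v^*\chi_v\Big),\qquad\Phi_v=\psi_v+\sum_jp_{vj}\Phi_{vj}.$$

At a leaf the sums are empty and $p_v^*=1$. Since $p_v^*+\sum_jp_{vj}=1$, induction gives $|\psi_v|,|\Phi_v|\le\lambda^i$.

Let $\Phi$ be the function at the root. Let $P_v$ be the product of the $p$'s along the path from the root to $v$, with $P=1$ at the root. Then $\Phi=\sum_vP_v\psi_v$.

Let $v$ have height $i$ and parent $v'$. In $\Phi_{v'}$, the variable $w_v$ only changes the weights of a convex combination of numbers bounded by $\lambda^i$. Its coefficient is therefore at most $2\lambda^i$ in absolute value. By (c), almost everywhere,

$$P_{v'}\lambda^i\frac{\partial\varphi_v}{\partial c_{v,l}}+\frac{P_vp_v^*\lambda^{i-1}}q\ \le\ \frac{\partial\Phi}{\partial c_{v,l}}\ \le\ 42\lambda^i. \tag{10}$$

The parameter is $\theta=(\theta_v)_v$ with $\theta_v\in\mathbb R^q$. An instance is given by phases $\phi_v\in[0,2\pi)^q$. For $v$ of height $i$, put

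$$k_i=b\Big\lceil\frac{k}{b\lambda^i}\Big\rceil,\qquad\omega_i=\frac{\sqrt{k_i}}{\varsigma q},\qquad x_v=\omega_i\theta_v-\phi_v .$$

In Part IV we build an MDP whose normalized return is

$$f(\theta)=\alpha\,\mathbb E\,\Phi(x+\Xi/q),\qquad\Xi\sim\mathcal N(0,I). \tag{11}$$

By (9), $\sup f-\inf f\le\bar\Delta$.

**Part III: stationary points.** Call $v$ *settled* at $\theta$ if $|\sin x_{v,l}|\le3/10$ for all $l$. We claim that

$$\text{if some child of the root is unsettled, then }\|\nabla f(\theta)\|\ge2\bar\epsilon. \tag{12}$$

Starting at the root, move repeatedly to the first unsettled child, until there is none. This gives a path of between $1$ and $D$ non-root nodes. For each node $v$ on it, of height $i$, choose $l$ with $|\sin x_{v,l}|>3/10$ and put

$$\delta_v=-\mathrm{sign}(\sin x_{v,l})\,\lambda^{1-i}\,\frac{\partial\Phi}{\partial y_{v,l}}(y),\qquad y=x+\Xi/q .$$

Suppose that $\|\Xi/q\|_\infty\le1/10$. Then the chosen sines keep their signs and have modulus at least $1/5$, so every $\delta_v\ge0$ by (10). By (b), all settled nodes have $w=1$. There are two cases.

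- If some node on the path is a hit, the first such node $v$ has $P_{v'}=1$.
- Otherwise the last node $v$ has $P_vp_v^*=1$.

In both cases (10) and (c) give $\sum_v\delta_v\ge1/(500q)$.

The tree has at most $2X$ nodes, so the excluded event has probability at most $4Xqe^{-q^2/200}$. Also $|\delta_v|\le42\lambda$ almost surely. Hence $\mathbb E\delta_v\ge1/(1000qD)$ for some $v$ on the path.

Since $\Phi$ is Lipschitz, we may differentiate (11) under the expectation. Using $\lambda^i\sqrt{k_i}\ge\sqrt k$, we obtain

$$\|\nabla f(\theta)\|\ge\frac{\alpha\sqrt k}{1000\,\varsigma q^2D_0\lambda}=2\bar\epsilon .$$

**Part IV: the MDP.** We run $D+1$ payment processes from Appendix G in parallel and add their rewards. Each has its own state and its own action component in $\mathbb R^{mq}$. Process $0$ is masked, and processes $1,\dots,D$ are plain.

A process can *read* the children of a node. If the children have height $j$, this takes $k_j$ steps. For each child $v$, the process averages the corresponding $q$ action coordinates into $\bar a_v$ and uses $y_v=\omega_j\bar a_v-\phi_v$.

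During these steps, the policy draws that action component from a Gaussian with covariance $\varsigma^2I$, whose mean lists the parameters $\theta_v$ of the children. At other times the mean is zero. This class is linear Gaussian and does not depend on the phases. Its matrix $A(s)$ satisfies $\mathrm{tr}(A^\top A)\le(D+1)mq$, so E-LS holds with $F=G^2$. Under $\pi^\theta$, a reading of $v$ is distributed as $x_v+\Xi_v/q$.

In the first half of each cycle, process $i$ starts at the root and repeats the following.

1. It reads the children of the current node $v$, if there are any.
2. If $v$ has height $i$, it stops with result $\psi_v$.
3. Otherwise it moves to $vj$ with probability $p_{vj}$. With probability $p_v^*$ it instead idles for the rest of the half-cycle, with result zero.

The half-period is $t_i=\sum_{j=\max\{i-1,0\}}^{D-1}k_j$, and the payoff is $\alpha/\kappa(t_i)$ times the result. The state stores the clocks, visited nodes, actions and the current sign of process $0$. It does not store the phases.

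The expected result of process $i$ is the expectation of $\sum P_v\psi_v$, summed over the nodes of height $i$. So Lemma 9 gives (11).

Since $t_i\le D_0h$, we have $\kappa(t_i)\ge4^{-D_0}/2$. The payoff is thus bounded by $\varrho_i=2\cdot4^{D_0}\alpha\lambda^i$. Using $t_i\le D(k\lambda^{1-i}+b)$ and (9),

$$\sum_i\varrho_it_i\le\frac{E_2\alpha}8(\lambda k+b\lambda^D)\le\frac{Rb}4 .$$

As $t_i\ge b$, also $\sum_i\varrho_i\le R/4$, so the total reward is bounded by $R$. Values add over the processes, and Lemma 9 gives $\mathrm{sp}(V_h^\theta)\le2Rb$. Hence (1) holds.

**Part V: the cost of finding the phases.** Draw all phases independently and uniformly. Put

$$\mu=2\varrho_0/R,\qquad N_0=b\lfloor1/(50\mu^2)\rfloor,\qquad N=\lfloor m^DN_0/2\rfloor .$$

We have $\mu^{-2}\approx R^2G^2k/\bar\epsilon^2\ge X/6$ and $\mu^{-2}\le X^2$. Hence $N_0\approx Xn_*$, $N\approx TXn_*$ and $N/b\le X^3$.

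Consider first a learner that makes $N-1$ transitions. List the non-root nodes in post-order as $v_1,\dots,v_M$, so that $v_M$ is the last child of the root. Count the value of $x_{v_M}$ at the output $\hat\theta$ as one more reading, made at time $N$. Let $\tau_j$ be the first time at which a reading of $v_j$ is completed and is a hit, and put $\tau_0=0$.

Before time $\tau_j$, the phase of $v_j$ can affect the observations only through $\chi_{v_j}$. Moreover, for $j\ge2$, the value $\chi_{v_j}$ has no effect before time $\tau_{j-1}$:

- If $v_j$ is internal, then $v_{j-1}$ is its last child. The factor $p^*_{v_j}$ vanishes unless that child is hit.
- If $v_j$ is a leaf, then $v_{j-1}$ is an earlier sibling of $v_j$ or of one of its ancestors. No process reaches $v_j$ unless that sibling is hit.

Fix $j$. Define a *null model* by replacing $\varphi_{v_j},w_{v_j},\chi_{v_j}$ with zero in the rewards and transitions, keeping the definition of the hitting times. There the interaction is independent of $\phi_{v_j}$. By (a), the null probability of $\tau_j\le N$ is at most

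$$\pi_0=2\big((D+1)X^3+1\big)X^{-10}.$$

The true and null models have the same response laws at all times before $\min\{\tau_{j-1},\tau_j\}$. Whether a reading is a hit is determined before the response to the action that completes it. Therefore

$$\Pr\big(\tau_j\le\min\{\tau_{j-1},N\}\big)\le\pi_0. \tag{13}$$

Now let $v_j$ be a leaf. Call it *fast* if $\tau_j\le\min\{\tau_{j-1}+N_0,N\}$. Modify the null model by restoring $\chi_{v_j}$ at the times in $[\tau_{j-1},\tau_{j-1}+N_0)$. By the same reasoning, the probability of being fast is the same in this model as in the true one.

A leaf's $\chi$ enters only the masked process. Given the phases, the modified and null models thus differ in at most $N_0/b$ sign draws, each changing a mean from zero to at most $\mu$ in modulus. Their KL divergence is at most $\mu^2N_0/b\le1/50$. By Pinsker's inequality,

$$\Pr(v_j\text{ is fast})\le\pi_0+1/10. \tag{14}$$

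Suppose that $\tau_M\le N$ and that none of the events in (13) occurs. Then $0<\tau_1<\dots<\tau_M\le N$. At most $N/N_0\le m^D/2$ of the gaps exceed $N_0$, so at least half of the $m^D$ leaves are fast. By (13), (14) and Markov's inequality,

$$\Pr(\tau_M\le N)\le M\pi_0+2(\pi_0+1/10)\le1/4 .$$

If $\tau_M>N$, then $v_M$ is unsettled at $\hat\theta$ by (b), and (12) applies.

Finally, a learner of cost at most $N/4$ on every instance needs $N$ or more transitions with probability at most $1/4$. Truncating or padding it to $N-1$ transitions, we conclude that $\|\nabla f(\hat\theta)\|\ge2\bar\epsilon$ with probability at least $1/2$. So $\mathbb E\|\nabla f(\hat\theta)\|^2\ge2\bar\epsilon^2$ for some choice of phases. Since

$$N\approx TXn_*=G^3RB\,\bar\Delta\,n_*^{3/2}\,\bar\epsilon^{-3},$$

this proves (4) for a large enough $C$. ∎

## G Auxiliary Lemmas

The first lemma is a standard comparison between discount factors (cf. [22]).

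**Lemma 8.** *For $n\in[1,h]$, we have $\mathrm{sp}(V_n^\theta)\le2(B-R)$ and $|f_n(\theta)-f(\theta)|\le B/n$.*

*Proof.* Let $P$ be the transition operator of $\pi^\theta$, and put $V=V_h^\theta$ and $\beta=1-1/n$. The operator $\mathcal K=n^{-1}(I-\beta P)^{-1}P$ is a Markov kernel. From $(I-\beta P)V_n^\theta=(I-\gamma P)V$ we get

$$V_n^\theta=V-\Big(1-\frac nh\Big)\mathcal KV,\qquad\frac{V_n^\theta}n-\frac Vh=\Big(\frac1n-\frac1h\Big)(V-\mathcal KV).$$

Both claims follow from $\mathrm{sp}(V)\le B-R$. ∎

Fix an integer $b\ge1$ and a positive multiple $t$ of $b$. A *payment process* with half-period $t$ is an MDP that starts in a state $o$ and returns to it every $2t$ steps. During the first $t$ steps the reward is zero, and the state records the actions and possibly some random choices. This record determines a payoff $\psi$ with $|\psi|\le\varrho$. During the next $t$ steps:

- A *plain* process pays $\psi$ per step.
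- A *masked* process, for which $\varrho\le R/4$, draws a fresh sign $\zeta\in\{\pm1\}$ of mean $2\psi/R$ on entering each block of $b$ steps. It stores $\zeta$ in the state and pays $R\zeta/2$ per step of that block.

**Lemma 9.** *Let $\kappa(t)=\gamma^t/(1+\gamma^t)$. Under any stationary policy, $(1-\gamma)V(o)=\kappa(t)\mathbb E\psi$. For every state $s$, the difference $|V(s)-V(o)|$ is at most $2\varrho t$ in a plain process and at most $2\varrho t+Rb/2$ in a masked one.*

*Proof.* Cycles are independent and identically distributed, so $(1-\gamma^{2t})V(o)=\mathbb E\psi\sum_{j=t}^{2t-1}\gamma^j$. This gives the first claim, and also $(1-\gamma^{2t})|V(o)|\le\varrho t$.

If $j\le2t$ steps remain in the cycle at $s$, then $V(s)=U(s)+\gamma^jV(o)$, where $U(s)$ is the expected discounted reward of those steps. We have $|U(s)|\le\varrho t$, plus $Rb/2$ for a sign that has already been drawn. Since $(1-\gamma^j)|V(o)|\le\varrho t$, the second claim follows. ∎
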